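# Transferring Causal Effects using a Single Binary Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy methods remove hidden confounding when the proxy is as rich as the confounder. We show that this requirement disappears when the data come from many domains in which the sizes of the hidden strata fluctuate independently. The confounder may take values in any standard Borel space. The causal mechanisms, the law of the fluctuations and the law of the sampling rates are all unknown. One binary proxy that is associated with the treatment then identifies the conditional distribution of the causal effect in a new domain, given that domain's proxy data. Observing the confounder itself in the source domains would identify nothing more about this effect. Counterexamples show that each structural assumption is needed. For Dirichlet shifts, identification reduces to weighting every source domain by a negative power of its treatment rate, which gives root-$k_E$ inference from $k_E$ small domains.

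## 1 Introduction

An unmeasured common cause $U$ of a treatment $X$ and an outcome $Y$ can make a useless treatment look effective. Suppose that a hospital wants to predict the effect of a therapy from the records of other hospitals. Treatment and recovery both depend on a patient's condition $U$, and the mix of conditions differs between hospitals. The records contain only a crude indicator $W$ of that condition, such as whether the admission was an emergency.

Iglesias-Alonso, Schur, von Kügelgen and Peters [1] showed that such an effect can be transferred. If $(W,X,Y)$ is observed in $k_E$ source domains and $W$ in the target domain, then

$$q(y\mid \mathrm{do}(x))=P(y\mid E,x)\,P(W\mid E,x)^{\dagger}\,Q(W), \tag{1}$$

provided that the rank of $P(W\mid E,x)$ is at least the number $k_U$ of values of $U$. They show that identification can fail without this condition, and they leave continuous confounders open. The condition is demanding: a binary proxy can only correct for a binary confounder.

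Formula (1) uses the linear span of the source distributions. A large collection of domains also reveals how these distributions are scattered within their span. We show that this information can replace the rank condition entirely.

### 1.1 Related work

**Learning from rich proxies.** Classical results assume invertibility or completeness [2, 3, 4], as do the methods for adaptation under latent shift [5, 6]. Several relaxations are known. Kallus et al. [7] assume only that two bridge functions exist. Vollmer et al. [8] use one proxy with a known, complete error mechanism. Rahiminasab et al. [9] identify a predictor when the proxy separates classes of latent states and these classes account for the variation relevant to the outcome. In each case the proxy must resolve the confounding. For example, with a binary proxy, an outcome bridge forces $p(y\mid u,x)$ to be affine in $p(w\mid u)$. We impose no relation between these two functions.

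**Learning from random domains.** Independently varying mechanisms can be used to detect hidden confounding [10]. Hierarchical models remove confounders that are constant within a domain [11]. Random perturbations of a distribution have also been used to quantify uncertainty [12]. Our confounder varies between the units of a domain, and we use the random shifts to identify effects.

**Independent components and topic models.** Finitely many independent non-Gaussian sources have identifiable directions, even if they outnumber the observed variables [13, 14]. This has been applied to linear causal models [15] and is closely related to topic models for counts [16]. For Dirichlet admixtures with known concentration, the base measure can be recovered without linear independence [17, 18]. We need the weights as well as the directions, for infinitely many sources of unknown law, and in the presence of an unknown random scale factor. The last problem is not identifiable in general. It is the step at which we use the proxy.

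### 1.2 Overview and main contributions

We keep the causal graph of [1] and treat the domains as independent draws from a common law (§2). Our assumptions restrict this law instead of the richness of the proxy, so they neither imply nor follow from the rank condition. §3 treats identifiability and §4 estimation. The proofs are in the appendices.

- Under independent shifts, any proxy that is associated with the treatment identifies the joint law of the target's proxy distribution and causal effects (Thm. 1). The confounder is arbitrary.
- Thm. 1 uses the sample sizes of the domains. If these carry no information, identification still holds for Dirichlet shifts (Thm. 3), and for general independent shifts if the proxy resolves any three-valued feature of $U$ (Thm. 4). Two values do not suffice.
- We give a consistent estimator (Prop. 7). For Dirichlet shifts, we give an asymptotically normal one, together with prediction intervals for the target effect (Prop. 8).

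## 2 Intervention distributions under random domain shifts

**Data generating process.** In domain $e$, the confounder is drawn from a distribution $P_e$ on a standard Borel space $\mathcal U$. The other variables follow the assignments

$$W:=f_W(U,N_W),\qquad X:=f_X(U,N_X),\qquad Y:=f_Y(U,W,X,N_Y), \tag{2}$$

where $U,N_W,N_X,N_Y$ are independent. The assignments and the noise laws are the same in all domains.

**Domains.** Each domain has a random finite measure $G_e$ on $\mathcal U$, which records the sizes of its hidden strata. We write $G(\varphi)=\int\varphi\,dG$ and $|G|=G(\mathcal U)$, and set $P_e=G_e/|G_e|$. The $G_e$ are i.i.d. copies of $G$, with $\mathbb P(|G|>0)>0$. The target is a further independent copy, conditioned to be nonzero, and $Q$ is its normalisation.

**Support.** The triple $(W,X,Y)$ takes values in a finite set $\mathcal V$ (see §3.1 for continuous variables). Let $p_u$ be its probability mass function (pmf) given $U=u$. By (2), $p_u$ lies in the compact set $\Delta_0$ of pmfs under which $W$ and $X$ are independent. We assume positivity: $p_u(x)>0$ for all $u$ and $x$.

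**Vector notation.** For $t\in\mathbb R^{\mathcal V}$, omitted arguments are summed out, as in $t(x,y)=\sum_w t(w,x,y)$, and $|t|$ is the sum of all coordinates. We define

$$T=\int p_u\,G(du),\qquad M=T/|T|,\qquad \Xi=\text{the image of }G\text{ under }u\mapsto p_u .$$

Thus $M$ is the pmf of $(W,X,Y)$ in a domain. The random measure $\Xi$ lives on $\Delta_0$, and $T=\int p\,\Xi(dp)$.

**Data.** Source domain $e$ provides $n_e$ conditionally i.i.d. observations of $(W,X,Y)$. The target provides observations of $W$. We distinguish two designs.

- With *informative sizes*, $n_e$ is Poisson with mean $R_e|G_e|$, for an unobserved sampling rate $R_e$. The observable law is that of the table of counts of one domain. The pooled pmf is $\bar p=\mathbb ET/\mathbb E|T|$.
- With *fixed sizes*, the analyst chooses $n_e$, and $|G|>0$ almost surely. The observable law is that of $M$. The pooled pmf is $\bar p=\mathbb EM$.

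A quantity is identifiable if any two models that satisfy the stated assumptions and have the same observable law agree on it. The two models may have different latent spaces.

**Estimand.** By (2), the interventional distribution in the target is

$$q(w,y\mid\mathrm{do}(x))=\int p_u(w,y\mid x)\,Q(du). \tag{3}$$

Let $Q(W)$ be the target pmf of $W$. Our estimand is the *transfer law*

$$\mathcal L=\text{the joint law of }Q(W)\text{ and }\big(q(y\mid\mathrm{do}(x))\big)_{x,y}.$$

It determines the average causal effects across domains. It also determines the conditional law of the target effects given $Q(W)$, or given a finite sample of $W$. An oracle who knew all mechanisms and the law of $G$ could report no more than this conditional law. Under the rank condition of [1], the conditional law given $Q(W)$ is the point mass at (1).

## 3 Identifiability

Fix $x$ and $y$, and write $\pi(u)=p_u(x)$ and $f(u)=p_u(y\mid x)$. Adjusting for $U$ requires $G(f)$, whereas $T$ contains $G(1)$, $G(\pi)$ and $G(\pi f)$. If the strata fluctuate independently, the covariance of $G(\varphi)$ and $G(\psi)$ across domains depends only on the product $\varphi\psi$. The unknown propensity can therefore be moved from one argument to the other:

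$$\operatorname{Cov}\big(G(1),G(\pi f)\big)=\operatorname{Cov}\big(G(\pi),G(f)\big).$$

This remains true when the domains are reweighted in proportion to $e^{-\lambda T(x)}$, which we indicate by a subscript $\lambda$. The right-hand side is then $-\frac{d}{d\lambda}\mathbb E_\lambda G(f)$. If arbitrarily small domains occur, integration gives

$$\mathbb E\,G(f)=\int_0^\infty \operatorname{Cov}_\lambda\big(|T|,\,T(x,y)\big)\,d\lambda . \tag{4}$$

Two tasks remain. We need a joint law rather than a mean, and the data reveal $RT$ rather than $T$. We work under the following assumptions.

**Assumption 1 (Independent shifts).** (i) $G$ is completely random: $G(A_1),\dots,G(A_n)$ are independent whenever the measurable sets $A_i$ are disjoint. (ii) $\mathbb P(|G|<\varepsilon)>0$ for every $\varepsilon>0$.

For discrete $U$, part (i) says that $P_e(u)$ is proportional to independent weights, each with its own unknown law. Log-normal weights give a multinomial logit model with independent random effects. Gamma weights give the Dirichlet law, which generates the domains in the simulations of [1].

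For general $U$, Asm. 1 holds, for example, if each domain consists of a Poisson number of i.i.d. unlabelled batches, with $U$ constant within a batch. Under Asm. 1 each single $G$ is atomic [19], but the pooled law of $U$ is unrestricted.

**Assumption 2 (Relevance).** $W$ and $X$ are dependent under $\bar p$.

This condition concerns only the pooled observed data.

**Assumption 3 (Sampling rates).** Sizes are informative, and the $R_e>0$ are i.i.d. and independent of the $G_e$. Both $R$ and $|G|$ have finite moments of all orders, and at least one of them has a finite exponential moment.

**Theorem 1.** *Under Asms. 1–3, the law of $\Xi$ is identifiable up to multiplication of $\Xi$ by a positive constant. In particular, the transfer law $\mathcal L$ is identifiable.*

All of $W$, $X$ and $Y$ may be binary, and the expected sample size per domain may be arbitrarily small. The theorem also identifies the pooled distribution of $p_U$, and hence that of the hidden propensity score and the stratum-specific effects. For finite $U$ with distinct $p_u$, it identifies $k_U$ and all mechanisms up to relabelling.

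**Remark 2.** Moment conditions aside, none of the assumptions can be dropped. Without Asm. 1(i), the no-assumption bounds of Manski [20] cannot in general be improved. Without Asm. 2, or with fixed sizes, a model with no effect in any domain can be indistinguishable from one with a positive effect in every domain (Appx. B.1). Prop. 5 describes the loss without Asm. 1(ii).

With fixed sizes, the scale of $T$ has to be recovered from proportions. For Dirichlet shifts this can be done in closed form. Under Asm. 2, fix a pair $(w',x')$ with $\bar p(w',x')\ne\bar p(w')\bar p(x')$.

**Theorem 3.** *Let sizes be fixed, and let $G/|G|$ be a Dirichlet process with unknown concentration $\alpha>0$ and unknown base distribution $H$. Suppose that Asm. 2 holds and that $\inf_{u,x}p_u(x)>0$. Then $\mathcal L$ is identifiable, and*

$$\alpha=\frac{\mathbb E\,[M(w',x')-M(w')M(x')]}{\operatorname{Cov}(M(w'),M(x'))}. \tag{5}$$

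*For every $x$ and every bounded measurable $\Phi$,*

$$\mathbb E\,\Phi\big(q(\cdot,\cdot\mid\mathrm{do}(x))\big)=\frac{\mathbb E\big[M(x)^{-\alpha}\,\Phi\big(M(\cdot,\cdot\mid x)\big)\big]}{\mathbb E\big[M(x)^{-\alpha}\big]}. \tag{6}$$

Thus $\alpha$ is the ratio of the within-domain to the between-domain covariance of proxy and treatment. After weighting by $p(x\mid e)^{-\alpha}$, the treated groups of the source domains are distributed like experiments in new domains.

Formula (1) regresses $p(y\mid e,x)$ linearly on $P(W\mid e,x)$ and evaluates the fit at $Q(W)$. By (6), the weighted nonparametric version of this regression gives the conditional mean of the target effect, for any $k_U$.

For general independent shifts, it is enough that the proxy measures a small part of the confounder.

**Theorem 4.** *Let sizes be fixed, let Asm. 1 hold, and let $\mathbb E|G|^\varepsilon<\infty$ for some $\varepsilon>0$. Suppose that an unknown feature $c(U)$ takes finitely many values, at least three, and that each value has positive $G$-mass almost surely. Suppose also that*

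$$p_u(w,x,y)=A(w\mid c(u))\,p_u(x,y)$$

*for an unknown stochastic matrix $A$ with linearly independent columns. Then $\mathcal L$ is identifiable.*

The confounding within the levels of $c(U)$ is unrestricted. The theorem is false for two-valued features (Appx. B.1).

### 3.1 Extensions of the identifiability result

**Populations with a fixed part.** Without Asm. 1(ii), some of the population is present in every domain. Its observable table is $b(v)=\operatorname{ess\,inf}T(v)$, and only this part escapes identification.

**Proposition 5.** *Under Asms. 1(i), 2 and 3, the law of $T$ is identifiable up to scale. Let $I$ be the integral in (4). The pooled effect satisfies*

$$\frac{I+b(x,y)}{\mathbb E|T|}\;\le\;\frac{\mathbb EG(f)}{\mathbb E|G|}\;\le\;\frac{I+b(x,y)+|b|-b(x)}{\mathbb E|T|}.$$

*If all entries of $b$ are positive and $Y$ has at least two values, every interior point of this interval is attained by a model with the same observable law. Under Asm. 1(ii), $b=0$ and (4) holds.*

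**Dependent shifts.** If the number of batches is not Poisson, the stratum sizes are dependent. The proxy corrects for this as well.

**Proposition 6.** *Let $G=\sum_{j=1}^JS_j\delta_{U_j}$, where the pairs $(S_j,U_j)$ are i.i.d. with $S_j>0$, and $J$ is independent of them. Let $J$ and $S_1$ have finite means and otherwise arbitrary laws. If sizes are informative with $R\equiv1$ and Asm. 2 holds, then $\mathcal L$ is identifiable.*

**Continuous proxy and outcome.** Let $W$ and $Y$ take values in standard Borel spaces. Coarsening them preserves (3) and the independence of $W$ and $X$ given $U$. Thm. 1 therefore applies to every finite coarsening that retains the dependence in Asm. 2, and these coarsenings determine $\mathcal L$.

If the proxy is complete, in the sense that the law of $W$ determines the law of $U$, the target effect is a function of $Q(W)$. It is then point identified for almost every target, without any bridge function.

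## 4 Estimation and inference

We let the number $k_E$ of source domains grow. The first estimator fits the whole latent model. The second estimates only the weights in (6).

### 4.1 Causal parametrisation

Suppose that the sampling rates vary by at most a known factor $\rho$. After rescaling $G$, we have $R\in[1,\rho]$. A *candidate* is the law of an independent pair $(R,\Xi)$, with $R\in[1,\rho]$ and $\Xi$ a completely random finite measure on $\Delta_0$.

Each candidate induces a law for the table of counts. Choose one that minimises, to within $1/k_E$, the total variation distance to the empirical law of the tables. Let $\widehat{\mathcal L}$ be its transfer law, with $p(y\mid x)=0$ when $p(x)=0$.

**Proposition 7.** *If Asms. 1–3 hold, $R\in[1,\rho]$ and $|G|>0$ almost surely, then $\widehat{\mathcal L}\to\mathcal L$ weakly, almost surely.*

### 4.2 Reduced parametrisation

Consider the setting of Thm. 3. For the first two units of each domain, let $I_i=\mathbb 1(X_i=x')$ and $J_i=\mathbb 1(W_i=w')$. With bars denoting averages over domains, put

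$$\hat\alpha=\frac{\overline{I_1J_1}-\overline{I_1J_2}}{\overline{I_1J_2}-\overline{I_1}\;\overline{J_2}},$$

or $\hat\alpha=1$ if this ratio is undefined or not positive.

Fix $r\ge1$. Let $\tau_e$ be the position of the $r$th unit with $X=x$ in domain $e$, and let $Z_e$ list the pairs $(W,Y)$ of the first $r$ such units. Define the weight

$$\omega_e(a)=\Gamma(\tau_e+a)/\Gamma(\tau_e),$$

with $\omega_e=0$ if there are fewer than $r$ such units. Let $Z^*$ list the pairs $(W,Y)$ of $r$ target units under $\mathrm{do}(x)$. For a real function $\psi$, we estimate $\theta=\mathbb E\psi(Z^*)$ by

$$\hat\theta=\frac{\sum_e\omega_e(\hat\alpha)\,\psi(Z_e)}{\sum_e\omega_e(\hat\alpha)}.$$

The average causal effect corresponds to $r=1$. The conditional mean of the target effect given $r-1$ proxy values is a ratio of two such parameters.

For an interval, take any fixed predictor $g(W_1,\dots,W_r)$, such as (1) fitted on separate domains. Let $s(Z)$ be the absolute difference between $g$ and the fraction of outcomes in $Z$ equal to $y$. Following weighted conformal prediction [21], let $\hat t$ be the $(1-\beta)$-quantile of the $s(Z_e)$ under the weights $\omega_e(\hat\alpha)$.

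**Proposition 8.** *Suppose that the conditions of Thm. 3 hold and that $\min_e n_e/\log k_E\to\infty$.*

*(a) We have $\sqrt{k_E}\,(\hat\theta-\theta)\to\mathcal N(0,\sigma^2)$ in distribution, where $\sigma^2$ is the variance of (9) in Appx. A.5.*

*(b) If $W_1,\dots,W_r$ are sampled in the target, then for all $\beta,\delta\in(0,1)$,*

$$\liminf_{k_E\to\infty}\ \mathbb P\left(\big|q(y\mid\mathrm{do}(x))-g(W_1,\dots,W_r)\big|\le\hat t+\sqrt{\tfrac{\log(2/\delta)}{2r}}\right)\ge1-\beta-\delta .$$

The probability in (b) includes the draw of the target domain.

## 5 Summary and future work

Independent fluctuations of hidden strata contain enough information to adjust for an arbitrary confounder. The proxy only has to separate these fluctuations from changes in overall scale, and one bit is enough for that.

The approach needs many domains, a target drawn from the same law, and a treatment mechanism shared by all domains. We have not obtained a rate or an efficient algorithm for the estimator of §4.1. Formula (4) suggests that its accuracy depends on how often small domains occur. The weights in (6) become more variable as $\alpha$ grows, that is, as shifts become weaker. Optimal rates and an empirical evaluation remain open.

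# Appendices

## A Proofs

### A.1 Proof of Thm. 1

We write $\kappa$ for joint cumulants. The first lemma records standard properties of completely random measures.

**Lemma 9.** *Let $G$ be a completely random finite measure.*

*(a) For bounded $\varphi\ge0$, $G$ remains completely random under the probability measure with density proportional to $e^{-G(\varphi)}$.*

*(b) If $\mathbb E|G|^n<\infty$ and $\varphi_1,\dots,\varphi_n$ are bounded and measurable, then*

$$\kappa\big(G(\varphi_1),\dots,G(\varphi_n)\big)=\kappa\big(G(\varphi_1\cdots\varphi_n),|G|,\dots,|G|\big), \tag{7}$$

*with $n$ arguments on each side.*

*Proof.* Let $(A_j)$ be a finite measurable partition. Approximating $\varphi$ by simple functions shows that the pairs $(G(A_j),G(\varphi\mathbb 1_{A_j}))$ are independent. The density factorises over these pairs, which proves (a).

Suppose that $\varphi_i$ equals $c_{ij}$ on $A_j$. Cumulants are multilinear, and they vanish when their arguments split into two independent groups. Both sides of (7) therefore equal $\sum_jc_{1j}\cdots c_{nj}\,\kappa(G(A_j),\dots,G(A_j))$. Uniform approximation of the $\varphi_i$ gives convergence of all arguments in $L^n$, which proves (b). ∎

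The next lemma recovers a random measure from one finite-dimensional integral of it.

**Lemma 10.** *Among random finite measures $\Xi$ on $\Delta_0$ that satisfy Asm. 1, the law of $T=\int p\,\Xi(dp)$ determines the law of $\Xi$.*

*Proof.* For $c>0$, let $\mathbb P^c$ have density proportional to $e^{-c|\Xi|}$, with expectation $\mathbb E^c$ and cumulants $\kappa^c$. Since $|\Xi|=|T|$, the law of $T$ under $\mathbb P^c$ is determined. Under $\mathbb P^c$, the measure $\Xi$ is completely random and $|\Xi|$ has an exponential moment.

For bounded $g$, put $a_g(c)=\mathbb E^c\,\Xi(g)$. Differentiating $\log\mathbb E\exp\{s\,\Xi(g)-c|\Xi|\}$ and using (7) gives

$$\Big(-\frac d{dc}\Big)^{n-1}a_{g_1\cdots g_n}(c)=\kappa^c\big(\Xi(g_1),\dots,\Xi(g_n)\big). \tag{8}$$

For $\varepsilon>0$ and $c>1/\varepsilon$, the function $se^{-cs}$ decreases on $[\varepsilon,\infty)$. Hence

$$\mathbb E^c|\Xi|\le\varepsilon+\frac{\varepsilon e^{-c\varepsilon}}{e^{-c\varepsilon/2}\,\mathbb P(|\Xi|<\varepsilon/2)} .$$

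By Asm. 1(ii), it follows that $a_g(c)\to0$ as $c\to\infty$.

Take two models with the same law of $T$, and let $g=g_1\cdots g_n$ be a product of linear functions. Then $\Xi(g_i)=g_i(T)$, so the right-hand side of (8) is the same in both models. Their functions $a_g$ thus differ by a polynomial in $c$. This polynomial tends to zero at infinity, so it vanishes. By linearity, $a_g$ is determined for every polynomial $g$ on $\Delta_0$.

Now apply (8) with $g_1=\dots=g_n=g$ for a polynomial $g$. All cumulants of $\Xi(g)$ under $\mathbb P^1$ are determined. Since $\Xi(g)$ has an exponential moment, so is its law. By the Weierstrass theorem, $\mathbb E^1e^{i\Xi(g)}$ is determined for every continuous $g$, and hence so is the law of $\Xi$ under $\mathbb P^1$. Reweighting by $e^{|\Xi|}$ recovers its law under $\mathbb P$. ∎

We use the following consequence of the Schwarz reflection principle.

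**(F)** A function that is analytic on $0<\operatorname{Re}z<\varepsilon$, continuous up to the imaginary axis, and zero on an interval of that axis is identically zero.

**Lemma 11.** *Let $S>0$ be independent of a nonnegative random vector $T$, with $\mathbb ES^\varepsilon<\infty$ for some $\varepsilon\ne0$. Then the laws of $S$ and $ST$ determine the law of $T$.*

*Proof.* By (F), applied to $\mathbb ES^{z}$ or $\mathbb ES^{-z}$, we have $\mathbb ES^{is}\neq0$ for a dense set of real $s$. For bounded measurable $h$,

$$\mathbb E\big[h(T/|T|)\,|ST|^{is};\,T\ne0\big]=\mathbb ES^{is}\cdot\mathbb E\big[h(T/|T|)\,|T|^{is};\,T\ne0\big].$$

The left-hand side depends only on the law of $ST$. The last factor is continuous in $s$, so it is determined for all $s$. It determines the law of $(T/|T|,\log|T|)$ on $\{T\ne0\}$. ∎

The proxy enters through the quadratic form

$$D(t)=|t|\,t(w',x')-t(w')\,t(x'),$$

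which vanishes on $\Delta_0$. Let $B$ be the symmetric bilinear form with $B(t,t)=D(t)$.

**Lemma 12.** *Under Asms. 1(i), 2 and 3, with $\mathbb ER=1$, the law of $RT$ determines the law of $T$.*

*Proof.* The mean $m=\mathbb ET=\mathbb E[RT]$ is determined, and $D(m)\ne0$ by Asm. 2.

*Step 1: some moments are determined by lower ones.* Let $n\ge2$ and $h(t)=t_{i_3}\cdots t_{i_n}$. By (7),

$$\sum_{i,j}B_{ij}\,\kappa(T_i,T_j,T_{i_3},\dots,T_{i_n})=\kappa\big(\Xi(Dh),|\Xi|,\dots,|\Xi|\big)=0 .$$

Thus the term of order $n$ drops out when $\mathbb E[D(T)h(T)]$ is expanded in cumulants. By linearity, for every homogeneous polynomial $h$ of degree $n-2$, this expectation is a known function of the moments of $T$ of order less than $n$.

*Step 2: at each order, one such moment is nonzero.* Define

$$h_2=1,\qquad h_3(t)=B(m,t),\qquad h_n(t)=D(t)\,|t|^{n-4}\quad(n\ge4).$$

Put $\tilde T=T-m$. Second and third central moments are cumulants, so the display in Step 1 gives $\mathbb ED(\tilde T)=0$ and $\mathbb E[D(\tilde T)B(m,\tilde T)]=0$. Expanding $D(T)=D(m)+2B(m,\tilde T)+D(\tilde T)$ yields

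$$\begin{aligned}
\mathbb E[D(T)h_2(T)]&=D(m)\ne0,\\
\mathbb E[D(T)h_3(T)]&=D(m)^2+2\,\mathbb E[B(m,\tilde T)^2]>0,\\
\mathbb E[D(T)h_n(T)]&=\mathbb E\big[D(T)^2|T|^{n-4}\big]>0\qquad(n\ge4).
\end{aligned}$$

The last inequality holds because $D(T)\ne0$ with positive probability, by the first line.

*Step 3: induction.* Suppose that the moments of $T$ of order less than $n$ are determined. By homogeneity and independence,

$$\mathbb E\big[D(RT)h_n(RT)\big]=\mathbb ER^n\cdot\mathbb E\big[D(T)h_n(T)\big].$$

The last factor is determined by Step 1 and nonzero by Step 2. Hence $\mathbb ER^n$ is determined, and so is $\mathbb ET^{\otimes n}=\mathbb E(RT)^{\otimes n}/\mathbb ER^n$. We obtain all moments of $R$ and $T$.

If $|G|$ has an exponential moment, these determine the law of $T$. Otherwise $R$ has an exponential moment, so its law is determined, and Lemma 11 applies. ∎

*Proof of Thm. 1.* Given $(R,G)$, the counts $N(v)$ are independent Poisson variables with means $RT(v)$. Therefore

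$$\mathbb E\prod_v(1-z_v)^{N(v)}=\mathbb E\exp\Big(-\sum_vz_vRT(v)\Big),\qquad z\in[0,1]^{\mathcal V}.$$

By analyticity of the Laplace transform, this determines the law of $RT$. Rescale $R$ and $G$ in opposite directions so that $\mathbb ER=1$. Lemma 12 determines the law of $T$. The measure $\Xi$ inherits Asm. 1 from $G$, so Lemma 10 determines its law. By (3), $Q(W)$ and the causal effects are functions of the target's $\Xi/|\Xi|$. ∎

Positivity was used only in the last sentence.

### A.2 Proof of Thm. 3

Write $P=G/|G|$. Only $P$ matters, so we may take $G$ to be the gamma process with shape measure $\alpha H$, which satisfies Asm. 1. We use three standard facts [22, 23]:

- $|G|$ has the Gamma$(\alpha,1)$ law and is independent of $P$.
- $\mathbb EP(\varphi)=H(\varphi)$ and $\operatorname{Cov}(P(\varphi),P(\psi))=\operatorname{Cov}_H(\varphi,\psi)/(\alpha+1)$.
- $\mathbb Ee^{-G(\varphi)}=\exp\{-\alpha H(\log(1+\varphi))\}$ for bounded $\varphi$ with $\inf\varphi>-1$.

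Take $\varphi(u)=p_u(w')$ and $\psi(u)=p_u(x')$. Then $\varphi\psi=p_u(w',x')$, so $\operatorname{Cov}_H(\varphi,\psi)=D(\bar p)\ne0$. The denominator of (5) is $D(\bar p)/(\alpha+1)$, and the numerator is $D(\bar p)-D(\bar p)/(\alpha+1)$. This proves (5). The law of $T=|G|M$ is now determined, and Lemma 10 identifies $\mathcal L$.

For (6), we use the quasi-invariance of the gamma process [23], which we verify directly. Let $C=\exp\{-\alpha H(\log\pi)\}$. For bounded $\varphi\ge0$,

$$\mathbb E\big[e^{G(1-\pi)}e^{-G(\pi\varphi)}\big]=\exp\big\{-\alpha H\big(\log(\pi(1+\varphi))\big)\big\}=C\,\mathbb Ee^{-G(\varphi)} .$$

Hence, under the weight $e^{G(1-\pi)}/C$, the measure $\pi\,dG$ has the original law of $G$. Its normalisation is $P^\pi=\pi\,dP/P(\pi)$, a function of $P$. By the first fact, $\mathbb E[e^{G(1-\pi)}\mid P]=P(\pi)^{-\alpha}=M(x)^{-\alpha}$. Thus, under the weight $M(x)^{-\alpha}/C$, the measure $P^\pi$ has the law of $Q$. Finally,

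$$M(w,y\mid x)=\int p_u(w,y\mid x)\,P^\pi(du).$$

Comparison with (3) gives (6). ∎

### A.3 Proof of Thm. 4

Let $T^j(x,y)=\int_{\{c(u)=j\}}p_u(x,y)\,G(du)$ and $S_j=|T^j|$. The vectors $T^j$ are independent, and

$$T(w,x,y)=\sum_jA(w\mid j)\,T^j(x,y).$$

*Step 1: recovering $A$.* The $S_j$ are independent and positive, and each has essential infimum zero. For every $j$, the share $S_j/|T|$ is therefore arbitrarily close to one with positive probability. The closed convex hull of the support of $(M(w))_w$ is thus the simplex spanned by the columns of $A$. Its vertices determine $A$ up to the order of the columns. Applying a left inverse of $A$ to $M$ gives the joint law of $(T^j/|T|)_j$.

*Step 2: recovering the laws of the $S_j$.* We follow Kotlarski [24]. Take two models with the same law of $M$, and mark the second by a prime. Near $s=0$, the ratios $\rho_j(s)=\mathbb E(S'_j)^{is}/\mathbb ES_j^{is}$ are defined and continuous. For distinct $j,k,l$, the pair $(S_j/S_l,S_k/S_l)$ has the same law in both models, so

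$$\rho_j(s)\,\rho_k(t)\,\rho_l(-s-t)=1 .$$

Setting $t=0$ and then $s=0$ shows that all $\rho_j$ equal one function $\rho$, with $\rho(s)\rho(-s)=1$. Hence $\rho(s+t)=\rho(s)\rho(t)$. Since $\rho(-s)=\overline{\rho(s)}$, we get $\rho(s)=e^{i\gamma s}$ near zero, for some real $\gamma$.

Multiply $G'$ by $e^{-\gamma}$. Then $\mathbb ES_j^z-\mathbb E(S'_j)^z$ vanishes on an interval of the imaginary axis. By (F), $S_j$ and $S_j'$ have the same law.

*Step 3: recovering the law of $T$.* For $l\ne j$, the law of $T^j/S_l$ is determined by Step 1. Lemma 11, with $S=1/S_l$, determines the law of $T^j$. By independence, the law of $T$ is determined, and Lemma 10 completes the proof. ∎

### A.4 Proof of Prop. 7

The tables of counts take values in a countable set, so their empirical law converges almost surely in total variation. The truth is a candidate, so the fitted count laws converge to the true one. Fix a realisation on which this happens.

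Tightness of the counts implies tightness of their Poisson means $R|\Xi|$, and hence of $|\Xi|$. As $\Delta_0$ is compact, the fitted laws of $(R,\Xi)$ are tight for the weak topology. Let $(R',\Xi')$ be a subsequential limit. Its components are independent, $R'\in[1,\rho]$, and it induces the true count law.

The limit $\Xi'$ is completely random. Indeed, independence of the integrals of continuous functions with disjoint supports passes to the limit. Monotone approximation extends it to the masses of disjoint compact sets. Inner regularity of the finite measure $\mathbb E[e^{-|\Xi'|}\Xi'(\cdot)]$ extends it to disjoint Borel sets.

Since $R'T'$ and $RT$ have the same law, the limit satisfies Asms. 1–3. The proof of Thm. 1 shows that $\Xi'$ has the law of a positive multiple of $\Xi$.

The map from $\Xi$ to $Q(W)$ and the causal effects is scale invariant. It is weakly continuous at every nonzero measure that gives no mass to $\{p:\min_xp(x)=0\}$, and hence almost surely at $\Xi'$. By the continuous mapping theorem, $\widehat{\mathcal L}\to\mathcal L$ along the subsequence. Every subsequence has such a further subsequence, which proves the claim. ∎

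### A.5 Proof of Prop. 8

Extend the sample of each domain to an infinite sequence, and let $\eta=\inf_u\pi(u)$. Then $\mathbb P(\tau_e>n)\le rn^r(1-\eta)^{n-r}$ for $n\ge r$. With probability tending to one, $\tau_e\le n_e$ for all $e$, so we may work with the infinite sequences.

Given $M$, the position $\tau$ is negative binomial and independent of $Z$. The list $Z$ consists of $r$ independent draws from $M(\cdot,\cdot\mid x)$. With $p=M(x)$, the binomial series gives

$$\mathbb E[\omega(\alpha)\mid M]=\frac{p^r}{\Gamma(r)}\sum_{i\ge0}\frac{\Gamma(r+\alpha+i)}{i!}(1-p)^i=\frac{\Gamma(r+\alpha)}{\Gamma(r)}\,p^{-\alpha}.$$

Formula (6) now implies $\mathbb E[\omega(\alpha)(\psi(Z)-\theta)]=0$.

The estimator $\hat\alpha$ is a function of four sample means. This function is smooth at their expectations, where it equals $\alpha$ by (5). The delta method gives $\hat\alpha-\alpha=k_E^{-1}\sum_e\chi_e+o_P(k_E^{-1/2})$ for bounded, centred, i.i.d. variables $\chi_e$.

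Near $\alpha$, the function $\omega(a)$ and its first two derivatives are bounded by a polynomial in $\tau$, which has all moments. A Taylor expansion shows that $\hat\theta-\theta$ is, up to $o_P(k_E^{-1/2})$, the average of

$$\frac{\omega_e(\alpha)\,(\psi(Z_e)-\theta)+\chi_e\,\mathbb E\big[\omega'(\alpha)(\psi(Z)-\theta)\big]}{\mathbb E\,\omega(\alpha)} . \tag{9}$$

The central limit theorem proves (a).

For (b), the score $s$ takes finitely many values. By (a), its weighted empirical distribution function converges uniformly, in probability, to that of $s(Z^*)$. The target is independent of $\hat t$, so $\mathbb P(s(Z^*)\le\hat t)\ge1-\beta-o(1)$.

Intervening on $X$ leaves $W$ unchanged, so we may take the proxy values in $Z^*$ to be the observed ones. Given $Q$, the indicators of $Y=y$ in $Z^*$ are i.i.d. with mean $q(y\mid\mathrm{do}(x))$. Hoeffding's inequality and a union bound prove (b). ∎

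## B Details and extensions of theoretical results

### B.1 The assumptions and identifiability

**Without Asm. 1(i).** Take any model with $p_u(v)\ge\eta>0$ for all $u$ and $v$. Fix an outcome $y_0$ and $0<\varepsilon<\eta$. Let $\nu$ be the law of $(X,Y)$ under which $X$ is uniform and $Y=y_0$.

Define a second model with latent space $\mathcal V$. In state $v=(w_1,x_1,y_1)$, set $W=w_1$ and draw $(X,Y)$ from $(1-\varepsilon)\delta_{(x_1,y_1)}+\varepsilon\nu$. Give this state the mass

$$G'(\{v\})=\frac{T(v)-\varepsilon\,\nu(x_1,y_1)\,T(w_1)}{1-\varepsilon}\ge0 .$$

Then $T'=T$, so the observable law and Asms. 1(ii), 2 and 3 are unchanged. As $\varepsilon\to0$, the probability of $y$ under $\mathrm{do}(x)$ in each domain tends to

$$M(x,y)+\mathbb 1(y_0=y)\,(1-M(x)).$$

The choices $y_0=y$ and $y_0\ne y$ give the two ends of the bounds in [20].

**Without Asm. 2.** Let $\mathcal U=[0,1]$, and let $W$ be an independent coin. Under $p_0$, let $X$ and $Y$ be independent Bernoulli$(0.1)$ variables. Under $p_1$, let them be independent Bernoulli$(0.9)$ variables. Put $p_u=(1-u)p_0+up_1$. The average treatment effect in stratum $u$ has the sign of the covariance of $X$ and $Y$ under $p_u$, which is $0.64\,u(1-u)$.

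In Model I, $G$ is the gamma process with shape measure $\delta_0+\delta_1$. In Model II, its shape measure is one half of the arcsine law. The effect is zero in every domain of Model I and positive in every domain of Model II.

Let $\xi$ be uniform on $[0,1]$, and let $\gamma_a,\gamma'_a$ be Gamma$(a,1)$ variables, all independent. The vector $T$ is a linear function of the pair $(G(1-u),G(u))$. In Model I, this pair has the law of $\gamma_2(1-\xi,\xi)$. In Model II, it has the law of $\gamma_{1/2}(1-\xi,\xi)$, a known property of Dirichlet means [25]. To check this, use

$$\int_0^1\frac{\log(a(1-u)+bu)}{\pi\sqrt{u(1-u)}}\,du=2\log\frac{\sqrt a+\sqrt b}{2},$$

where $\pi$ is the usual constant. The Laplace transform of the pair at $(a-1,b-1)$ is therefore

$$\frac2{\sqrt a+\sqrt b}=\int_0^1\big(a(1-u)+bu\big)^{-1/2}\,du,$$

as claimed.

Take $R=\gamma'_{1/2}$ in Model I and $R=\gamma'_2$ in Model II. Then $RT$ has the same law in both models. Both satisfy Asms. 1 and 3, and both have Dirichlet shifts.

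**With fixed sizes.** Modify both models by setting $W=0$ on $[0,1]$. Add one state with $W=1$, in which $X$ and $Y$ are independent Bernoulli$(0.9)$ variables. Give it the mass $1/\gamma'_{1/2}$ in Model I and $1/\gamma_2'$ in Model II. Multiplying all masses by the reciprocal of this mass shows that $M$ has the same law in both models. The effects are again zero and positive, respectively.

Asm. 1 holds, and so does Asm. 2, because $\bar p(X=1\mid W=0)=0.5$ and $\bar p(X=1\mid W=1)=0.9$. All conditions of Thm. 4 hold with $\varepsilon<1/2$, except that the feature $c(U)=W$ has two values.

### B.2 Proof of Prop. 5

The first claim follows from Lemma 12 and the first step of the proof of Thm. 1.

Put $G_0(A)=\operatorname{ess\,inf}G(A)$. This set function is additive by independence and is dominated by $\mathbb EG$, so it is a measure. Approximation by simple functions from above and below gives $\operatorname{ess\,inf}G(\varphi)=G_0(\varphi)$ for bounded $\varphi\ge0$. In particular, $b=\int p_u\,G_0(du)$. Checking a countable generating algebra shows that $G_1=G-G_0$ is almost surely a measure. It is completely random, and $\operatorname{ess\,inf}|G_1|=0$.

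Subtracting $G_0$ changes neither the tilted laws nor the covariances. By Lemma 9,

$$\operatorname{Cov}_\lambda(|T|,T(x,y))=\operatorname{Cov}_\lambda(G_1(\pi),G_1(f))=-\frac d{d\lambda}\mathbb E_\lambda G_1(f).$$

Likewise, $\frac{d}{d\lambda}\mathbb E_\lambda G_1(A)=-\operatorname{Var}_\lambda G_1(\sqrt\pi\,\mathbb 1_A)\le0$. Therefore

$$\mathbb E_\lambda|G_1|\le\varepsilon^{-1}\mathbb E_\lambda G_1(\pi)+\mathbb EG_1(\{\pi<\varepsilon\}).$$

The first term tends to zero as $\lambda\to\infty$, by the estimate in Lemma 10. The second tends to zero with $\varepsilon$, by positivity. Hence $I=\mathbb EG_1(f)$. The bounds follow from

$$G_0(f)=b(x,y)+G_0((1-\pi)f),\qquad 0\le G_0((1-\pi)f)\le|b|-b(x).$$

For sharpness, fix $s\in(0,1)$. Replace $G_0$ by deterministic masses on two new states for each $w$. The first state receives the cell $b(w,x,y)$ and a fraction $s$ of every cell of $b$ with $W=w$ and $X\ne x$. The second receives the rest of $b(w,\cdot,\cdot)$. The normalised tables define mechanisms of the form (2) that satisfy positivity. The vector $T$ is unchanged, while $f=1$ in the first state and $f=0$ in the second. Thus $G_0(f)$ becomes $b(x,y)+s(|b|-b(x))$. ∎

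### B.3 Proof of Prop. 6

The counts determine the Laplace transform of $T$ on $(0,\infty)^{\mathcal V}$. It equals $g(\phi(z))$, where $g$ is the generating function of $J$ and $\phi(z)=\mathbb E\exp(-S_1\langle z,p_{U_1}\rangle)$. The range of $\phi$ is $(0,1)$, and $g$ is analytic with positive derivative on this interval. For a second model with the same count law, we thus have $\tilde\phi=F(\phi)$, where $F=\tilde g^{-1}\circ g$ is analytic on $(0,1)$.

Let $\Box=\sum_{i,j}B_{ij}\partial_i\partial_j$. Since $D$ vanishes on $\Delta_0$, we have $\Box\phi=\Box\tilde\phi=0$. The chain rule gives

$$F''(\phi)\,D(\nabla\phi)=0 .$$

As $z\to0$, the vector $-\nabla\phi$ tends to a positive multiple of $\bar p$. By Asm. 2, $D(\nabla\phi)\ne0$ for small $z$. Hence $F''$ vanishes on an interval, and $F$ is affine. Letting all coordinates of $z$ tend to $0$ and to $\infty$ shows that $F$ is the identity.

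Thus $\tilde\phi=\phi$ and $\tilde g=g$. The laws of $S_1p_{U_1}$ and $J$ agree in the two models, and they determine the law of $\Xi$. ∎
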